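# A SHARP CONVEXITY THRESHOLD FOR GENERIC DUAL ATTAINMENT IN A CLASS OF QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-variational inequality (QVI) with an affine operator and a closed convex constraint graph has a smooth dual gap function whose zeros yield solutions. Harms, Hoheisel, and Kanzow observed that this function can miss a solution. We ask whether a generic shift of the constraints repairs this defect. For $n\ge2$ variables and compact graphs that are uniformly convex of power type $p$, it always does if and only if $p<2n/(n-1)$. For every $p>2n/(n-1)$, we construct a graph such that, for all componentwise positive operators and almost all shifts in the unit cube, the QVI has a unique solution but the dual gap function has no minimizer. Its minimum over the ball of radius $R$ is then $R^{-1/(p-1)+o(1)}$, and this exponent is the worst possible. Nonattainment also occurs for a single $C^\infty$ convex constraint with a Slater point, for all shifts in the cube outside a set of arbitrarily small measure, provided that the operator avoids narrow cones around the coordinate axes.

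**Key Words:** Quasi-variational inequality, dual gap function, dual attainment, genericity, uniform convexity, shadow boundary, space-filling map.

## 1 Introduction

Let $F(x)=Ax+b$ be an affine map on $\mathbb R^n$, and let $S:\mathbb R^n\rightrightarrows\mathbb R^n$ have a closed convex graph. For a *shift* $u\in\mathbb R^n$, we denote by QVI$(u)$ the problem of finding $x\in S(x)-u$ with

$$F(x)^T(z-x)\ge0\qquad\forall z\in S(x)-u. \tag{1}$$

Extending work of Dietrich [3], Harms, Hoheisel, and Kanzow [7] use Toland's duality [13] to associate with such a problem a continuously differentiable *dual gap function* $d^*\ge0$. Each zero of $d^*$ gives a solution. In contrast to [3], they allow $S(x)$ to be empty. This has a price: in [7, Example 3.14], the QVI is solvable although $d^*$ has no zero. That example is unstable, however, since every small nonzero shift removes the difficulty.

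One may therefore expect the correspondence between solutions and zeros to be exact for almost all data. Analogous statements are well known in optimization. Constraint qualifications hold for almost every right-hand side in sufficiently smooth programs, see Spingarn and Rockafellar [11], and in semialgebraic ones, see [2]. The closest negative result that we know of is due to Dorsch, Jongen, and Shikhman [4]. They show that constraints shared by several players can produce, in a stable way, generalized Nash equilibria that are not KKT points.

The aim of this paper is to determine how far the correspondence in [7] can be improved by generic shifts. The answer depends on the power type $p$ of uniform convexity of the graph, and the critical value is

$$p_n:=\frac{2n}{n-1}\qquad(n\ge2).$$

If $p<p_n$, then $d^*$ recovers every solution for almost every shift. This fails for each $p\ge p_n$ (Theorem 3.3). For $p>p_n$, the failure can be total: for componentwise positive $F$, the QVI can be solvable for all shifts in the unit cube, while $d^*$ has a zero only for shifts on countably many curves (Theorem 4.4). Smoothness of the constraints is no remedy either. With one $C^\infty$ convex constraint, the solution can be unique and have no KKT multiplier for most shifts in the cube and a whole interval of right-hand sides (Theorem 5.1). This also affects methods based on the KKT system, such as [6]. Both examples admit strongly monotone operators $F(x)=x+b$.

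The exceptional shifts form a linear image of a shadow boundary of the graph. Hölder regularity of shadow boundaries, for illumination from a single direction, was studied by Indrei and Nurbekyan [8]. Our upper bound parametrizes a convex surface by projecting a sphere onto it, as in Dudley [5]. The construction in Section 4 follows the idea behind Kaufman's singular map [9], which sends a Cantor set onto a square and everything else onto curves. The new task is to make such a map compatible with uniform convexity. For the endpoint $p=p_n$, we use the recent solution of Arnold's problem on space-filling surfaces by Badger and Palmer [1] and by Shchepin [10], which builds on Stong [12].

Section 2 collects the necessary background. Section 3 establishes the threshold. Sections 4 and 5 contain the two examples, and Section 6 discusses the limits of the results.

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball, $Q:=[0,1]^n$, $e_i$ for the $i$th unit vector, and $\mathbf 1:=(1,\dots,1)^T$. The boundary of a set $M$ is $\operatorname{bd}M$, and $N_K(a)$ is the normal cone to a convex set $K$ at $a$. Vector inequalities are componentwise. The letters $c$ and $C$ denote positive constants that may change from line to line.

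## 2 Preliminaries

It is convenient to use the variable $v=z-x$. We put

$$K(x):=S(x)-x,\qquad K:=\{(x,v)\mid v\in K(x)\},\qquad M:=\{x\mid K(x)\ne\emptyset\}.$$

Prescribing $S$ is the same as prescribing the closed convex set $K$. The feasible set of QVI$(u)$ is $X_u:=\{x\mid u\in K(x)\}$. A point $x\in X_u$ is a solution if and only if

$$F(x)^T(v-u)\ge0\qquad\forall v\in K(x). \tag{2}$$

Fix $\alpha>0$ and a shift $u$ with $X_u\neq\emptyset$. Define

$$\varphi(x,v):=\frac\alpha2\|x\|^2+\frac\alpha2\Big\|v-u+\frac1\alpha F(x)\Big\|^2,\qquad h(x):=\inf_{v\in K(x)}\varphi(x,v).$$

Let $f(x):=\varphi(x,u)$ on $X_u$ and $f(x):=+\infty$ elsewhere. The dual gap function of [7] is the difference of conjugates

$$d^*:=h^*-f^*.$$

The following facts are contained in [7, Lemmas 3.1 and 3.7–3.9].

**Lemma 2.1** *The functions $f$ and $h$ are proper, lower semicontinuous, and strongly convex. Their conjugates are finite and continuously differentiable, with $\nabla f^*(y)\in X_u$ and $\nabla h^*(y)\in M$. On $X_u$, the regularized gap function*

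$$g(x):=f(x)-h(x)=\sup_{v\in K(x)}\Big[F(x)^T(u-v)-\frac\alpha2\|u-v\|^2\Big] \tag{3}$$

*is nonnegative, and it vanishes exactly at the solutions of QVI$(u)$.*

We call a solution $\bar x$ *visible* if $\bar x=\nabla f^*(y)$ for some zero $y$ of $d^*$, and *invisible* otherwise. The next result is a geometric form of [7, Theorem 3.11].

**Lemma 2.2** *Suppose that QVI$(u)$ is solvable.*

*(a) We have $\inf d^*=0$, and the infimum is attained if and only if there is a visible solution.*

*(b) A solution $\bar x$ is visible if and only if $(w,-F(\bar x))\in N_K(\bar x,u)$ for some $w\in\mathbb R^n$.*

*(c) Every solution in the relative interior of $M$ is visible.*

**Proof.** For $x=\nabla f^*(y)$, we have $f(x)+f^*(y)=x^Ty$, hence

$$d^*(y)=g(x)+\big[h(x)+h^*(y)-x^Ty\big].$$

Both terms are nonnegative. Thus $d^*(y)=0$ if and only if $x$ is a solution and $y\in\partial h(x)$. If $d^*\ge\delta>0$, then conjugation gives $h\le f-\delta$, which is false at a solution. This proves (a).

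Now let $\bar x$ be a solution. Since $f\ge h$ with equality at $\bar x$, each $y\in\partial h(\bar x)$ lies in $\partial f(\bar x)$, so that $\bar x=\nabla f^*(y)$. Hence $\bar x$ is visible if and only if $\partial h(\bar x)\ne\emptyset$. As $\operatorname{dom}h=M$, this gives (c).

Finally, $h(\bar x)=\varphi(\bar x,u)$. Therefore $y\in\partial h(\bar x)$ means that $(\bar x,u)$ minimizes the smooth convex function $\varphi(x,v)-y^Tx$ over $K$. Since $\nabla_v\varphi(\bar x,u)=F(\bar x)$, statement (b) follows. $\square$

In particular, visibility does not depend on $\alpha$.

**Definition 2.3** *Let $p\ge2$. A compact convex set with more than one point is* $p$-convex *if there is a constant $c_0>0$ such that, for any two of its points $a,a'$, it contains the ball with center $(a+a')/2$ and radius $c_0\|a-a'\|^p$.*

This property is preserved by linear isomorphisms, so $\operatorname{gph}S$ is $p$-convex if and only if $K$ is. In that case,

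$$m^T(a-a')\ge2c_0\|m\|\,\|a-a'\|^p\qquad\forall a,a'\in K,\ m\in N_K(a). \tag{4}$$

We will construct $p$-convex sets as follows.

**Lemma 2.4** *Let $p\ge2$ and $\kappa>0$, and let $\{(a_l,m_l)\}$ be a nonempty bounded family. If*

$$K=\{a\mid \kappa\|a-a_l\|^p+m_l^T(a-a_l)\le0\ \ \forall l\}$$

*has more than one point, then $K$ is $p$-convex.*

**Proof.** The set $K$ is compact and convex. Let $a,a'\in K$. By Clarkson's inequality $\|\frac{r+s}2\|^p+\|\frac{r-s}2\|^p\le\frac12(\|r\|^p+\|s\|^p)$, each constraint function is at most $-\kappa2^{-p}\|a-a'\|^p$ at $(a+a')/2$. These functions have a common Lipschitz constant on every bounded set, and the claim follows. $\square$

## 3 The Threshold for Generic Attainment

We first describe the shifts for which an invisible solution can occur.

**Lemma 3.1** *Let $\operatorname{gph}S$ be $p$-convex, and put $\Sigma:=\bigcup_{x\in\operatorname{bd}M}K(x)$. Then $\Sigma$ is the image of $\operatorname{bd}B$ under a Hölder map with exponent $2/p$. If $u\notin\Sigma$, then all solutions of QVI$(u)$ are visible, for every affine $F$.*

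**Proof.** The set $M$ is compact and convex with nonempty interior. Choose $R$ with $M\subset(R-1)B$. For $\xi\in\operatorname{bd}B$, let $x$ be the projection of $R\xi$ onto $M$, and put $w:=R\xi-x$. Then $x\in\operatorname{bd}M$ and $\|w\|\ge1$, and every point of $\operatorname{bd}M$ arises in this way. Moreover, $(w,0)\in N_K(x,v)$ for all $v\in K(x)$.

Let $\xi',x',w',v'$ be a second such choice. Adding two instances of (4), we obtain

$$4c_0\|v-v'\|^p\le(w-w')^T(x-x')\le\frac14\|(x+w)-(x'+w')\|^2=\frac{R^2}4\|\xi-\xi'\|^2.$$

Hence $\xi\mapsto v$ is single-valued and $2/p$-Hölder, and its image is $\Sigma$. If $u\notin\Sigma$, then $X_u\subset\operatorname{int}M$, so Lemma 2.2 (c) applies. $\square$

Conversely, every such Hölder image occurs.

**Lemma 3.2** *Let $p\ge2$, and let $\gamma:\operatorname{bd}B\to\mathbb R^n$ be $2/p$-Hölder. Then there is a mapping $S$ with $p$-convex graph such that each $\xi\in\operatorname{bd}B$ with $F(\xi)\ne0$ is an invisible solution of QVI$(\gamma(\xi))$.*

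**Proof.** Put $a_\xi:=(\xi,\gamma(\xi))$. Since $\|\xi-\xi'\|^2=2(1-\xi^T\xi')$, there is a $\kappa>0$ with

$$2^p\kappa\|a_\xi-a_{\xi'}\|^p\le\tfrac12(1-\xi^T\xi')\qquad\forall\xi,\xi'\in\operatorname{bd}B.$$

Define

$$K:=\{a=(x,v)\mid\kappa\|a-a_{\xi'}\|^p\le1-x^T\xi'\ \ \forall\xi'\in\operatorname{bd}B\}.$$

Suppose that $a=((1-s)\xi,v)$ with $0\le s\le\frac12$ and $2^p\kappa\|a-a_\xi\|^p\le s$. Then $a\in K$, because

$$\kappa\|a-a_{\xi'}\|^p\le s+\tfrac12(1-\xi^T\xi')\le1-(1-s)\xi^T\xi'.$$

In particular, $K$ contains all $a_\xi$ and is $p$-convex by Lemma 2.4. The constraint with $\xi'=\xi$ shows that $K(\xi)=\{\gamma(\xi)\}$, so $\xi$ solves QVI$(\gamma(\xi))$.

For small $s>0$, the set $K((1-s)\xi)$ contains the ball of radius $cs^{1/p}$ about $\gamma(\xi)$. Each $(w,q)\in N_K(a_\xi)$ therefore satisfies $cs^{1/p}\|q\|\le s\|w\|$. Letting $s\downarrow0$ gives $q=0$, and Lemma 2.2 (b) completes the proof. $\square$

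For every $n\ge2$, there is a Hölder map from $[0,1]^{n-1}$ onto $[0,1]^n$ with exponent $(n-1)/n$. For $n=2$ this is Peano's curve; for $n\ge3$, see [1] or [10, Theorem 1]. This yields the main result of the section.

**Theorem 3.3** *Let $n\ge2$ and $p\ge2$.*

*(a) If $p<p_n$ and $\operatorname{gph}S$ is $p$-convex, then there is a compact set $\Sigma$ of Hausdorff dimension at most $p(n-1)/2<n$ such that, for all $u\notin\Sigma$ and all affine $F$, every solution of QVI$(u)$ is visible.*

*(b) If $p\ge p_n$, then there is a mapping $S$ with $p$-convex graph such that QVI$(u)$ has an invisible solution for all $u\in Q$ and all affine $F$ without zeros on $\operatorname{bd}B$.*

**Proof.** A $2/p$-Hölder map increases Hausdorff dimension by a factor of at most $p/2$, so (a) follows from Lemma 3.1. In (b), we have $2/p\le(n-1)/n$. Compose a Lipschitz map from $\operatorname{bd}B$ onto $[0,1]^{n-1}$ with the surjection above, and apply Lemma 3.2. $\square$

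Even if $d^*$ has no zero, uniform convexity controls the speed at which it approaches its infimum. We put

$$\mu(R):=\min_{\|y\|\le R}d^*(y).$$

**Proposition 3.4** *If $\operatorname{gph}S$ is $p$-convex and QVI$(u)$ is solvable, then $\mu(R)=O(R^{-1/(p-1)})$ as $R\to\infty$.*

**Proof.** Let $\bar x$ be a solution. By Lemma 2.2, we may assume that $\bar x\in\operatorname{bd}M$. Let $w\in N_M(\bar x)$ be a unit vector, and let $L$ be a Lipschitz constant of $\varphi$ on $K$. Using $f^*(Rw)\ge Rw^T\bar x-\varphi(\bar x,u)$ and (4), we get

$$d^*(Rw)\le\max_{(x,v)\in K}\big[Rw^T(x-\bar x)-\varphi(x,v)+\varphi(\bar x,u)\big]\le\max_{t\ge0}\,[Lt-2c_0Rt^p]=CR^{-1/(p-1)}.\qquad\square$$

## 4 Nonattainment for Almost Every Shift

Theorem 3.3 (b) leaves open whether some other solution is visible. We now show that, above the threshold, there need not be one. Throughout this section, $n\ge2$ and $p>p_n$ are fixed. The plan is to construct a componentwise convex map $T:B\to\mathbb R^n$ that sends a Cantor set in $\operatorname{bd}B$ onto $Q$ and all other points to countably many curves. We then make $T(x)$ the least element of $K(x)$.

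Let $\Omega$ be the compact space of sequences $\omega=(\omega_j)_{j\ge1}$ with $\omega_j\in\{0,1\}^n$. Its metric is $\Delta(\omega,\omega'):=2^{-j}$, where $j$ is the first index with $\omega_j\neq\omega_j'$. The next lemma is the only place where $p>p_n$ is needed.

**Lemma 4.1** *There are $\eta>0$ and a continuous map $\iota:\Omega\to\operatorname{bd}B$ with*

$$\|\iota(\omega)-\iota(\omega')\|\ge4\big(\eta\Delta(\omega,\omega')\big)^{p/2}\qquad\forall\omega,\omega'\in\Omega.$$

**Proof.** Since $p/2>n/(n-1)$, there is a positive integer $k$ such that $N:=\lceil2^{kn/(n-1)}\rceil$ satisfies $2N\le2^{kp/2}$. As $N^{n-1}\ge2^{kn}$, we can encode blocks of $k$ consecutive entries injectively by vectors in $\{0,2,\dots,2N-2\}^{n-1}$. Let $D_l$ be the code of the $l$th block of $\omega$, and put

$$\iota_0(\omega):=\sum_{l\ge1}(2N)^{-l}D_l\in[0,1]^{n-1}.$$

If $\omega$ and $\omega'$ first differ in block $l$, then some coordinate of $\iota_0(\omega)-\iota_0(\omega')$ has modulus at least

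$$2(2N)^{-l}-(2N)^{-l}\ge2^{-klp/2}\ge\big(2^{-k}\Delta(\omega,\omega')\big)^{p/2}.$$

Now take $\iota:=\big(\iota_0/\sqrt n,\ \sqrt{1-\|\iota_0\|^2/n}\,\big)$ and $\eta$ sufficiently small. $\square$

Let $Z:=\iota(\Omega)$. For $x\in B$, define

$$\tau(x):=\operatorname{dist}(x,Z)^2+2(1-\|x\|^2)=3-\|x\|^2-2\max_{\zeta\in Z}\zeta^Tx,\qquad\rho(x):=\tau(x)^{1/p}. \tag{5}$$

The function $\tau$ is concave and 4-Lipschitz on $B$, and it vanishes exactly on $Z$. We also put

$$D(x,\xi):=\|x-\xi\|^2+|\rho(x)-\rho(\xi)|^p.$$

Choose a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,\frac12]$ and 0 on $[1,\infty)$, and consider the curves

$$\gamma_\omega(r):=\sum_{j\ge1}2^{-j}\chi(2^jr/\eta)\,\omega_j\in Q\qquad(r\ge0).$$

At each $r>0$, at most one summand has a nonzero first or second derivative. Hence there is a constant $C_1$, independent of $\omega$, with

$$\|\gamma_\omega'(r)\|\le C_1,\qquad r\|\gamma_\omega''(r)\|\le C_1\qquad(r>0). \tag{6}$$

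The curves are continuous at $r=0$ and thus $C_1$-Lipschitz. With $\Delta=\Delta(\omega,\omega')$, we also have

$$\|\gamma_\omega(r)-\gamma_{\omega'}(r)\|\le2\sqrt n\,\Delta\quad(r\ge0),\qquad\gamma_\omega(r)=\gamma_{\omega'}(r)\quad(r\ge\eta\Delta). \tag{7}$$

Call $\omega$ *admissible* for $x\in B$ if $\|x-\iota(\omega)\|^2\le\tau(x)$. This holds, in particular, if $\iota(\omega)$ is a point of $Z$ nearest to $x$. With $\Lambda:=2C_1+2$, define

$$T(x):=\gamma_\omega(\rho(x))-\Lambda\rho(x)\mathbf 1,\qquad\omega\text{ admissible for }x. \tag{8}$$

**Lemma 4.2** *The following statements hold:*

*(a) $T$ is well defined, and $\|T(x)-T(\xi)\|^p\le CD(x,\xi)$ for all $x,\xi\in B$.*

*(b) The functions $T_i+\rho$ $(i=1,\dots,n)$ are convex on $B$.*

*(c) $T(Z)=Q$, and $T(B\setminus Z)$ is contained in a countable union $E$ of Lipschitz curves.*

*(d) Let $\theta>1$. For almost every $u\in Q$, there is a $c>0$ with $\|u-T(x)\|\ge c\rho(x)^\theta$ for all $x\in B$.*

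**Proof.** (a) Let $\omega$ and $\omega'$ be admissible for $x$ and $\xi$, respectively. Put $\Delta:=\Delta(\omega,\omega')$, and assume that $r:=\rho(x)\ge\rho(\xi)$. If $r\ge\eta\Delta$, then $\gamma_\omega(r)=\gamma_{\omega'}(r)$ by (7). Otherwise, Lemma 4.1 gives

$$4(\eta\Delta)^{p/2}\le\|x-\xi\|+2r^{p/2}\le\|x-\xi\|+2(\eta\Delta)^{p/2},$$

so that $\Delta\le C\|x-\xi\|^{2/p}$. In both cases, $\|\gamma_\omega(r)-\gamma_{\omega'}(r)\|\le C\|x-\xi\|^{2/p}$. For $x=\xi$, this shows that $T$ is well defined. The estimate follows because $\gamma_{\omega'}$ is $C_1$-Lipschitz.

(b) Let $\xi\in\operatorname{int}B$, and let $\iota(\omega)$ be a point of $Z$ nearest to $\xi$. Then $\|\xi-\iota(\omega)\|^2<\tau(\xi)$, so $\omega$ is admissible throughout a neighborhood of $\xi$. On this neighborhood,

$$T_i+\rho=\psi(\tau^{1/p}),\qquad\text{where }\psi(r):=\gamma_{\omega,i}(r)-(\Lambda-1)r. \tag{9}$$

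By (6), we have $\psi'\le-C_1-1$ and $r\psi''(r)\ge-C_1$. For $r=t^{1/p}>0$, this gives

$$\frac{d^2}{dt^2}\psi(t^{1/p})=p^{-2}t^{1/p-2}\big[r\psi''(r)-(p-1)\psi'(r)\big]>0.$$

Thus (9) is a convex decreasing function of the concave function $\tau$. Hence $T_i+\rho$ is locally convex, and therefore convex, on $\operatorname{int}B$. By (a), it is continuous on $B$, so it is convex there as well.

(c) We have $T(\iota(\omega))=\sum_j2^{-j}\omega_j$, hence $T(Z)=Q$. Put $E_0:=\{-\Lambda r\mathbf 1\mid r\ge\eta\}$ and

$$E_j:=\{\gamma_\omega(r)-\Lambda r\mathbf 1\mid\omega\in\Omega,\ \eta2^{-j}\le r\le\eta2^{1-j}\}\qquad(j\ge1).$$

By (6) and (7), the set $E_j$ with $j\ge1$ consists of at most $2^{nj}$ Lipschitz curves of length at most $C2^{-j}$. Since $\rho>0$ outside $Z$, the union $E:=\bigcup_{j\ge0}E_j$ contains $T(B\setminus Z)$.

(d) For $j\ge1$, the $2^{-\theta j}$-neighborhood of $E_j$ has measure at most

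$$C\,2^{nj}\,2^{-j}\,2^{-\theta j(n-1)}=C\,2^{-j(n-1)(\theta-1)}.$$

These numbers are summable. By the Borel–Cantelli lemma, almost every $u$ lies outside $E$ and satisfies $\operatorname{dist}(u,E_j)\ge2^{-\theta j}$ for all large $j$. Since each $E_j$ is closed and $\rho$ is bounded, the claim follows. $\square$

The next inequalities will allow us to place the graph of $T$ on the boundary of a $p$-convex set.

**Lemma 4.3** *For $\xi\in\operatorname{int}B$, let $\lambda_\xi:=p\rho(\xi)^{p-1}>0$. There is a bounded family of vectors $w_{\xi,i}$ such that, for all $x\in B$,*

$$w_{\xi,i}^T(x-\xi)-\lambda_\xi\big(T_i(x)-T_i(\xi)\big)\le-D(x,\xi)\qquad(\xi\in\operatorname{int}B,\ i=1,\dots,n), \tag{10}$$

$$4\xi^T(x-\xi)\le-D(x,\xi)\qquad(\xi\in\operatorname{bd}B). \tag{11}$$

**Proof.** Let $\xi\in\operatorname{int}B$, let $\zeta\in Z$ be nearest to $\xi$, and put $q:=-2(\xi+\zeta)$. Then $\|q\|\le4$, and (5) gives

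$$\tau(x)-\tau(\xi)\le q^T(x-\xi)-\|x-\xi\|^2.$$

For $r,s\ge0$ and $p\ge2$, Taylor's formula with integral remainder yields $s^p-r^p-pr^{p-1}(s-r)\ge|s-r|^p$. Consequently,

$$\lambda_\xi\big(\rho(x)-\rho(\xi)\big)\le q^T(x-\xi)-D(x,\xi).$$

Let $y$ be a subgradient of $T_i+\rho$ at $\xi$. Then $T_i(x)-T_i(\xi)\ge y^T(x-\xi)-(\rho(x)-\rho(\xi))$, so (10) holds with $w_{\xi,i}:=\lambda_\xi y-q$. The local Lipschitz modulus of $\rho$ at $\xi$ is at most $4/\lambda_\xi$. Hence (9) gives $\lambda_\xi\|y\|\le4(C_1+\Lambda)$, and the family is bounded.

Now let $\xi\in\operatorname{bd}B$. The number $\sqrt{\tau(x)}$ is the norm of the planar vector $\big(\operatorname{dist}(x,Z),\sqrt{2(1-\|x\|^2)}\big)$. Since $t\mapsto t^{2/p}$ is subadditive, we obtain

$$|\rho(x)-\rho(\xi)|^p\le\big|\sqrt{\tau(x)}-\sqrt{\tau(\xi)}\big|^2\le\|x-\xi\|^2+2(1-\|x\|^2).$$

Therefore $D(x,\xi)\le2\|x-\xi\|^2+2(1-\|x\|^2)=4(1-\xi^Tx)$, which is (11). $\square$

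We can now prove the main result of the paper.

**Theorem 4.4** *Let $n\ge2$ and $p>p_n$. There are a mapping $S$ with $p$-convex graph and $M=B$, and a countable union $E$ of Lipschitz curves, such that the following holds for every $\alpha>0$ and every affine $F$ whose components are positive on $B$:*

*(a) For every $u\in Q$, the problem QVI$(u)$ is solvable and $0\in\operatorname{int}X_u$.*

*(b) For every $u\in Q\setminus E$, the function $d^*$ has no zero and hence no global minimizer. If, in addition, no coordinate of $u$ is a dyadic rational, then the solution of QVI$(u)$ is unique.*

*(c) For almost every $u\in Q$, we have $\mu(R)=R^{-1/(p-1)+o(1)}$ as $R\to\infty$.*

**Proof.** Let $E$ be as in Lemma 4.2, and put $a_\xi:=(\xi,T(\xi))$. By Lemma 4.2 (a), we can choose $\kappa>0$ so small that

$$\kappa\|a_x-a_\xi\|^p\le D(x,\xi),\qquad\kappa\|(0,u)-a_\xi\|^p\le2^{-p-1}\qquad\forall x,\xi\in B,\ u\in Q. \tag{12}$$

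Let $K$ consist of all $a=(x,v)$ satisfying the inequalities

$$\kappa\|a-a_\xi\|^p+m^T(a-a_\xi)\le0, \tag{13}$$

where $m=(w_{\xi,i},-\lambda_\xi e_i)$ for $\xi\in\operatorname{int}B$ and $i=1,\dots,n$, and $m=(4\xi,0)$ for $\xi\in\operatorname{bd}B$. By (10)–(12), the set $K$ contains all points $a_x$ with $x\in B$. It is $p$-convex by Lemma 2.4.

The constraints with $\xi\in\operatorname{bd}B$ imply $M=B$ and $K(\xi)=\{T(\xi)\}$. Those with $\xi\in\operatorname{int}B$ imply $v\ge T(\xi)$ for all $v\in K(\xi)$. Thus $T(x)$ is the least element of $K(x)$ for every $x\in B$. As $F$ has positive components, (2) shows that

$$x\text{ solves QVI}(u)\iff x\in B\text{ and }T(x)=u. \tag{14}$$

(a) Solvability follows from (14) and $T(Z)=Q$. Since $\rho(0)=3^{1/p}\ge1$ and $\Lambda\ge2$, we have $u-T(0)\ge\mathbf 1$. For $a=(0,u)$ and $\xi\in\operatorname{int}B$, inequality (10) therefore gives

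$$m^T(a-a_\xi)\le-D(0,\xi)-\lambda_\xi\le-2^{-p}.$$

Here we used that $D(0,\xi)\ge2^{-p}$ if $\rho(\xi)\le\frac12$, and $\lambda_\xi\ge2^{-p}$ otherwise. For $\xi\in\operatorname{bd}B$, we have $m^T(a-a_\xi)=-4$. By (12), all functions in (13) are at most $-2^{-p-1}$ at $(0,u)$. They have a common Lipschitz constant near this point, so $(0,u)\in\operatorname{int}K$.

(b) Let $u\in Q\setminus E$, and let $\bar x$ be a solution. By (14) and Lemma 4.2 (c), we have $\bar x=\iota(\omega)$ with $u=\sum_j2^{-j}\omega_j$. This determines $\omega$ if no coordinate of $u$ is a dyadic rational.

For $s\in(0,1)$, put $x_s:=(1-s)\bar x$. Then $\bar x$ is the point of $Z$ nearest to $x_s$, and $\tau(x_s)=4s-s^2\ge s$. From (6) and (8), we obtain

$$T(x_s)-u\le(C_1-\Lambda)\rho(x_s)\mathbf 1\le-s^{1/p}\mathbf 1.$$

If $(w,-F(\bar x))\in N_K(\bar x,u)$, then testing with $(x_s,T(x_s))\in K$ gives $s^{1/p}\,\mathbf 1^TF(\bar x)\le s\|w\|$. This is false for small $s$. Hence every solution is invisible, and Lemma 2.2 (a) applies.

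(c) The upper bound is Proposition 3.4. For the lower bound, fix $\theta\in(1,p)$ and a shift $u$ as in Lemma 4.2 (d). Let $\beta>0$ be a lower bound for the components of $F$ on $B$.

For $x\in X_u$, the vector $r:=u-T(x)$ is nonnegative, and $u-tr\in K(x)$ for $t\in[0,1]$. By (3),

$$g(x)\ge t\beta\|r\|-\frac\alpha2t^2\|r\|^2.$$

Since $r$ is bounded, a small fixed $t$ gives

$$g(x)\ge c\|u-T(x)\|\ge c_1\rho(x)^\theta\qquad\forall x\in X_u \tag{15}$$

with some $c_1>0$.

Now let $\|y\|\le R$ and $x:=\nabla f^*(y)\in X_u$. For $s\in(0,1]$, the point $x':=(1-s)x$ belongs to $X_u$ by (a). It satisfies $\|x-x'\|\le s$ and $\tau(x')\ge2(1-\|x'\|^2)\ge s$. If $L$ is a Lipschitz constant of $f$ on $X_u$, then (15) yields

$$d^*(y)\ge y^Tx'-h(x')-y^Tx+f(x)\ge g(x')-(L+R)s\ge c_1s^{\theta/p}-(L+R)s.$$

For large $R$, we may choose $s$ with $c_1s^{\theta/p}=2(L+R)s$. This gives $\mu(R)\ge cR^{-\theta/(p-\theta)}$. Letting $\theta\downarrow1$ along a sequence completes the proof. $\square$

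The theorem applies, for instance, to $F(x)=x+5\cdot\mathbf 1$ and to all affine maps close to it. It also gives a lower bound for gradient methods.

**Corollary 4.5** *In the setting of Theorem 4.4, the following holds for almost every $u\in Q$. Every iteration $y^{k+1}=y^k-t_k\nabla d^*(y^k)$ with bounded step sizes satisfies*

$$d^*(y^k)\ge k^{-1/(p-1)-o(1)}\qquad(k\to\infty).$$

**Proof.** Lemma 2.1 and $X_u\subset M=B$ give $\|\nabla d^*\|\le2$. Hence $\|y^k\|=O(k)$, and Theorem 4.4 (c) applies. $\square$

## 5 Nonattainment for a Smooth Constraint

In [7, Section 4], the constraints are finitely many $C^2$ convex inequalities, and the constant rank constraint qualification is imposed on both the graph and the feasible set. We show that these assumptions do not imply generic attainment either. We use a single inequality,

$$S(x)=\{z\mid\sigma(x,z-x)\le t\},\qquad\text{that is,}\qquad K=\{(x,v)\mid\sigma(x,v)\le t\}. \tag{16}$$

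A *KKT point* of QVI$(u)$ is then a point $x\in X_u$ such that $F(x)+\lambda\nabla_v\sigma(x,u)=0$ and $\lambda(\sigma(x,u)-t)=0$ for some $\lambda\ge0$. If $\sigma$ is convex, every KKT point is a solution.

Fix $n\ge2$ and $\varepsilon\in(0,\frac13)$. Let $\mathcal D_0:=\{Q\}$. Obtain $\mathcal D_j$ by bisecting each box of $\mathcal D_{j-1}$ perpendicularly to the axis $i(j)\in\{1,\dots,n\}$, where $i(j)\equiv j\pmod n$. For $I\in\mathcal D_j$ with $j\ge1$, let $\ell_I$ be the affine function with gradient $\pm e_{i(j)}$ that vanishes on the hyperplane bisecting the parent of $I$ and is nonpositive on $I$. Then $|\ell_I|\le1$ on $Q$. With $\eta_j:=\varepsilon4^{-j}$, put

$$U:=\{u\in\operatorname{int}Q\mid|\ell_I(u)|\ge\eta_j\ \ \forall j\ge1,\ I\in\mathcal D_j\}.$$

There are at most $2^{j-1}$ hyperplanes at level $j$, so $U$ has measure at least $1-\sum_j2^j\eta_j=1-\varepsilon$.

For each $I\in\mathcal D_j$ with $j\ge1$, choose a unit vector $\xi_I$ and a radius $\delta_I\in(0,2^{-j}]$. Let $V_I$ be the open $\delta_I$-neighborhood of the segment $[\xi_I,2\xi_I]$. Proceeding inductively, we arrange that the sets of two siblings have disjoint closures, and that $\overline{V_J}\subset V_I$ whenever $J$ is a child of $I$. Along each infinite chain of boxes, the vectors $\xi_I$ converge to a unit vector $\xi$, and the intersection of the sets $V_I$ is $[\xi,2\xi]$.

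Let $\beta_I:\mathbb R^n\to[0,1]$ be a $C^\infty$ function that has compact support in $V_I$ and equals 1 on $V_J$ for both children $J$ of $I$. Let $\vartheta$ be the $C^\infty$ convex function with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta'(r)=\exp(-1/r)$ for $r>0$. Define

$$\sigma(x,v):=\|x\|^2+\sum_{j\ge1}\varepsilon_j\sum_{I\in\mathcal D_j}\vartheta\big(\ell_I(v)+2\beta_I(x)-2\big). \tag{17}$$

We choose the numbers $\varepsilon_j>0$ successively and so small that the series and all its derivatives converge locally uniformly, and that

$$\sum_{j\ge1}\varepsilon_j\sum_{I\in\mathcal D_j}\sup_x\|\nabla^2\beta_I(x)\|\le1,\qquad\sum_{k>j}\varepsilon_k\le\frac\varepsilon2\,\varepsilon_j\vartheta'(\eta_j)\quad(j\ge1). \tag{18}$$

**Theorem 5.1** *The function $\sigma$ in (17) is $C^\infty$ and convex, and it has compact sublevel sets. Let $t\in[1,4]$ and $u\in U$, let $S$ be given by (16), and let $F$ be an affine map with*

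$$\sum_{k\ne i}|F_k(x)|>\varepsilon|F_i(x)|\qquad\forall x\in2B,\ i=1,\dots,n. \tag{19}$$

*Then the following statements hold:*

*(a) We have $\sigma(0,u)<t$. The constraints defining $K$ and $X_u$ have nonzero gradients wherever they are active.*

*(b) QVI$(u)$ has exactly one solution.*

*(c) QVI$(u)$ has no KKT point, and $d^*$ has no zero for any $\alpha>0$.*

**Proof.** We have $\vartheta''\ge0$ and $0\le\vartheta'\le1$. Hence the Hessian of each term $\vartheta(\cdots)$ in (17) is a positive semidefinite matrix plus a matrix that acts only on $x$ and has norm at most $2\|\nabla^2\beta_I(x)\|$. By (18), the Hessian of $\|x\|^2$ absorbs these errors, so $\sigma$ is convex. Its sublevel sets are compact because $\sigma\ge\|x\|^2$ and the terms with $j\le n$ bound every coordinate of $v$ from both sides.

(a) No set $V_I$ contains the origin, so $\sigma(0,u)=0$. The convex functions $\sigma$ and $\sigma(\cdot,u)$ therefore have no stationary point at level $t$.

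(b) Fix $x\in2B$; other points are infeasible. The boxes $I$ with $x\in V_I$ form a chain $I_1\supset I_2\supset\cdots$, which may be empty, finite, or infinite. For $v$ near $u$, all other terms in (17) vanish, so

$$\sigma(x,v)=\|x\|^2+\sum_j\varepsilon_j\vartheta(r_j(v)),\qquad r_j(v):=\ell_{I_j}(v)+2\beta_{I_j}(x)-2.$$

Unless $I_j$ is the last member of the chain, we have $r_j=\ell_{I_j}$ and hence $|r_j(u)|\ge\eta_j$. We distinguish three cases.

*Case 1: $r_j(u)>0$ for some $j$.* Take the first such $j$, and put $i:=i(j)$ and $q:=\nabla_v\sigma(x,u)$. If $I_j$ is the last member of the chain, then $q$ is a nonzero multiple of $e_i$. Otherwise, the $j$th term contributes a multiple of $e_i$ of length at least $\varepsilon_j\vartheta'(\eta_j)$. By (18), the later terms contribute at most $\varepsilon/2$ times this length in the 1-norm. In either situation,

$$q\ne0,\qquad\sum_{k\ne i}|q_k|\le\varepsilon|q_i|.$$

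If $x$ were a solution, then (2) and $q\ne0$ would give $F(x)=-\lambda q$ with $\lambda\ge0$. This contradicts (19).

*Case 2: the chain is finite or empty, and $r_j(u)\le0$ for all $j$.* Only the last term can be nonzero near $u$, so $\sigma(x,\cdot)$ depends locally on at most one coordinate. If $x$ were a solution, then (2) would force all other components of $F(x)$ to vanish. This again contradicts (19).

*Case 3: the chain is infinite, and $\ell_{I_j}(u)\le0$ for all $j$.* By induction, $u\in I_j$ for all $j$. As $u$ lies on none of the bisecting hyperplanes, exactly one infinite chain contains $u$. This case therefore occurs precisely when $x$ lies on the segment $[\xi,2\xi]$ of that chain. On this segment,

$$\sigma(x,u)=\|x\|^2,\qquad\nabla_v\sigma(x,u)=0. \tag{20}$$

If $\|x\|^2>t$, then $x$ is infeasible. If $\|x\|^2<t$, then $u\in\operatorname{int}K(x)$, and $x$ is not a solution because $F(x)\ne0$.

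Only the feasible point $\bar x:=\sqrt t\,\xi$ remains. Every $v\in K(\bar x)$ satisfies $\ell_{I_j}(v)\le0$ for all $j$, hence

$$K(\bar x)\cap Q\subset\bigcap_jI_j=\{u\}.$$

Since $K(\bar x)$ is convex and $u\in\operatorname{int}Q$, we conclude that $K(\bar x)=\{u\}$. Thus $\bar x$ is a solution, and it is the only one.

(c) By (20) and $F(\bar x)\ne0$, the unique solution is not a KKT point. By (a), the cone $N_K(\bar x,u)$ is generated by $\nabla\sigma(\bar x,u)$, whose $v$-component is zero. Lemma 2.2 now shows that $d^*$ has no zero. $\square$

Condition (19) holds for $F(x)=x+5\cdot\mathbf 1$ and for all affine maps close to it. By statement (a), both constant rank conditions of [7, Theorem 4.8] hold everywhere in this example.

## 6 Final Remarks

For $p$-convex graphs, generic shifts always make the dual gap function exact when $p<2n/(n-1)$, and this range cannot be enlarged. Above the critical value, the dual problem may have no solution for almost every shift in a cube. At the critical value itself, we have shown only that some solution can be invisible. Whether all solutions can be invisible there, on a set of solvable shifts of positive measure, remains open. Note also that Corollary 4.5 concerns the value of $d^*$, which is used in a stopping test in [7]. It makes no claim about the distance from $\nabla f^*(y^k)$ to the solution.

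Two simple observations indicate how such examples can be excluded. First, suppose that $S$ is semialgebraic, and fix $A$. A solution $x$ satisfies $u=P_{K(x)}(q)$, where $q=u-F(x)$ and $P$ denotes the projection. If $x$ is invisible, then it lies in the relative boundary of $M$. Hence the pairs $(u,b)$ with an invisible solution lie in the image of a semialgebraic set of dimension at most $2n-1$ under the semialgebraic map

$$(x,q)\mapsto\big(P_{K(x)}(q),\ P_{K(x)}(q)-q-Ax\big).$$

They therefore form a null set.

Second, a single convex $C^2$ constraint can be repaired by tilting it. Fix $u$, and replace $\sigma$ in (16) by $\sigma(x,v)+a^Tv$. At an invisible solution, the constraint must be active and have zero gradient with respect to $v$. Thus $a=-\nabla_v\sigma(x,u)$ and $t=\sigma(x,u)+a^Tu$. These pairs $(a,t)$ lie in a $C^1$ image of $\mathbb R^n$ in $\mathbb R^{n+1}$, which is again a null set.
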